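# Subgame Perfection in Graph Games Beyond ω-Recognizable Preference Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the existence of pure subgame perfect equilibria (SPEs) in turn-based graph games with ω-automatic preference relations. The problem is known to be in EXPTIME when there are finitely many payoffs. We prove a converse. Fix any payoff function for which equality of payoffs is ω-automatic, and let the preferences over payoffs be ω-automatic relations given in the input. If the function takes infinitely many values, then SPE existence is undecidable, already for two players with strict partial orders. Over all ω-automatic relations, the problem is $\Sigma^1_2$-complete. On the positive side, constrained SPE existence is decidable for Pareto combinations of unit-cost arrival times and reachability objectives. It becomes undecidable when safety objectives are added.

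## 1 Introduction

*Games on graphs* model systems whose components pursue their own goals. Since these games are sequential, a natural notion of rational behavior is the *subgame perfect equilibrium* (SPE), which, unlike the *Nash equilibrium* (NE), excludes threats that a player would not carry out.

Automata give a uniform way to describe the players' goals. A preference relation is *ω-automatic* if an automaton can compare two plays by reading them in parallel [12]. For these relations, the existence of an NE is PSPACE-complete [10]. Bruyère, Grandmont, Meunier, and Raskin [11] treat SPEs for the subclass of *ω-recognizable* relations, which are the ω-automatic relations that distinguish only finitely many payoffs. They prove that constrained SPE existence is EXPTIME-complete, with arbitrary preferences over the payoffs, and they conjecture that it is undecidable for ω-automatic relations.

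Many classes lie between these two. One may keep arbitrary preferences but use a very simple infinite set of payoffs, such as the duration of the play. We show that no such extension is decidable.

**Contributions.** Our main result, Theorem 1, states that for every ω-automatic payoff function, SPE existence is decidable if and only if the function takes finitely many values. As in [11], the preferences over payoffs are part of the input. Undecidability needs only two players, strict partial orders, and no constraint on the outcome. In particular, the conjecture of [11] holds.

The proof shows that every such function with infinitely many values can encode either the duration of a play, or a play up to finitely many changes. Each case has its own reduction. The first gives a very simple undecidable class (Theorem 2): two players partially order fourteen terminal vertices and nontermination, and one of them also prefers to reach a given terminal sooner. The idea comes from the Prover game of [11], which remembers the payoffs announced during consecutive deviations of one player. With arrival times, this memory holds one bound per terminal, and the bounds behave like counters with incrementing errors.

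We then locate the boundary for Pareto preferences (Theorem 3). Constrained SPE existence is decidable for arrival times and reachability objectives, and undecidable once safety objectives are allowed. Finally, we determine the exact degree of the problem for all ω-automatic relations: it is $\Sigma^1_2$-complete (Theorem 4).

**Related Work.** The closest results are those of [10, 11, 12]. The undecidability result of [10] concerns non-cooperative rational synthesis with NEs. Subgame-perfect rational verification is undecidable in energy games [5], which lie outside the ω-automatic framework. With one arrival time per player and the usual order, constrained SPE existence is PSPACE-complete [6]. Pareto combinations of reachability costs have been studied in zero-sum and Stackelberg games [8, 9].

We use the game without SPE of Solan and Vieille [19] as a gadget. Letting a player flag a wrong move follows the referee phase of [11]. Lemma 7 is a variant of known results on faulty machines [13, 16, 18]. Lemma 9 refines the distinction between prefixes and periods in the finite-index tests of [2, 15], and is related to the analysis of uncountable index in [14].

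**Structure of the Paper.** Section 2 gives the definitions and states the results. Sections 3 and 4 present the two reductions, and Section 5 derives the main theorem. Section 6 deals with Pareto games, and Section 7 with $\Sigma^1_2$-completeness. Section 8 concludes.

## 2 Preliminaries

**Arenas and Games.** An *arena* is a finite directed graph without dead ends. Its vertex set $V$ is partitioned among finitely many players and contains an initial vertex $v_0$. *Plays* and *histories* are the infinite and the finite nonempty paths, starting at $v_0$ unless stated otherwise. A *terminal* is a vertex whose only successor is itself. A *lasso* is an ultimately periodic word. We write $x =^* y$ when $x$ and $y$ differ at finitely many positions.

A relation on infinite words is *ω-automatic* if it is accepted by a deterministic parity automaton (DPW) reading the words synchronously. These relations are effectively closed under first-order definitions, and first-order sentences about them are decidable [4]. Every nonempty ω-regular set contains a lasso.

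A *game* is an arena with an ω-automatic relation $\prec_i$ for each player $i$. We read $x \prec_i y$ as "player $i$ prefers $y$ to $x$". In two-player games the players are Eve and Adam, with relations $\prec_E$ and $\prec_A$.

**Strategies and Subgame Perfect Equilibria.** A *strategy* of player $i$ chooses a successor after each history ending in one of his vertices. Let $\sigma$ be a strategy profile and $h$ a history. The *outcome* $\langle\sigma\rangle_h$ is the play that extends $h$ and then follows $\sigma$. A *deviation of player $i$ from $h$* is a play that extends $h$ and in which, after $h$, all the other players follow $\sigma$. The profile is an *SPE* if there are no $h$, $i$, and deviation $y$ of player $i$ from $h$ with $\langle\sigma\rangle_h \prec_i y$.

**Studied Problems and Results.** The *SPE existence problem* asks whether a game has an SPE. The *constrained* problem also requires $\langle\sigma\rangle_{v_0}$ to lie in a given ω-regular set. This covers the payoff thresholds of [11].

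A *payoff function* is a surjection $\mathsf{pay}:\Sigma^\omega\to P$, with $\Sigma$ finite. It is *ω-automatic* if the relation $\mathsf{pay}(x)=\mathsf{pay}(y)$ is. Examples are the first position of a given letter, the discounted sum with factor $1/k$ for an integer $k\ge2$ [1], and the $=^*$-class of a word. Every ω-automatic relation also induces one, by identifying the words that it cannot tell apart. The relation is ω-recognizable exactly when this function has finitely many values [15].

In a *$\mathsf{pay}$-game*, each player has a labeling $\lambda_i:V\to\Sigma$ and a relation $\ltimes_i$ on $P$, and
$$x\prec_i y \iff \mathsf{pay}(\lambda_i(x))\ltimes_i \mathsf{pay}(\lambda_i(y)).$$
The relation $\ltimes_i$ is given in the input, as a DPW for its preimage in $\Sigma^\omega\times\Sigma^\omega$. Our main result is the following. Its first half comes from [11].

**Theorem 1.** *Let $\mathsf{pay}$ be an ω-automatic payoff function. If it takes finitely many values, the SPE existence problem for $\mathsf{pay}$-games is in EXPTIME. Otherwise the problem is undecidable, already for two players with a common labeling and strict partial orders.*

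The *result* $\mathsf{res}(x)$ of a play is the terminal it reaches, or $\infty$ if there is none. In a *terminal game*, each player has a strict partial order $<_i$ on results. A *patient* player prefers $y$ to $x$ exactly when $\mathsf{res}(x)<_i\mathsf{res}(y)$. An *impatient* player also prefers $y$ when it reaches the same terminal as $x$ strictly earlier. If all players are patient, the preferences are ω-recognizable.

**Theorem 2.** *The SPE existence problem is undecidable for terminal games with one patient and one impatient player, already with fourteen terminals and fixed partial orders on results.*

In a *Pareto game*, each player has a tuple of criteria, each with a cost in $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. The cost of an *arrival time* is the first position of the play in a target set, or $\infty$. A *reachability* or *safety objective* costs $0$ if it is satisfied and $\infty$ otherwise. Writing $c_i(x)$ for the cost vector, $x\prec_i y$ means $c_i(y)<c_i(x)$, that is, componentwise at most and not equal.

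**Theorem 3.** *The constrained SPE existence problem is decidable for Pareto games without safety objectives. With safety objectives, the SPE existence problem is undecidable, already for two players.*

**Theorem 4.** *For ω-automatic preference relations, the SPE existence problem and its constrained version are $\Sigma^1_2$-complete. Hardness holds for two players with strict partial orders.*

**The Entrance Gadget.** All our reductions start with the same gadget, adapted from [19]. At the initial vertex $v_A$, Adam moves to a terminal $\mathsf{out}$ or to $v_E$. At $v_E$, Eve returns to $v_A$ or *enters* the rest of the arena at a vertex $s$. No other edge leads to the gadget. An *entry* is a history $(v_Av_E)^k s$ with $k\ge1$.

**Lemma 5.** *Let $F$ be a set of plays such that, for all $f\in F$ and all plays $d$ reaching $\mathsf{out}$,*
$$(v_Av_E)^\omega\prec_E f\prec_E d \qquad\text{and}\qquad f\prec_A d\prec_A (v_Av_E)^\omega .$$
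*Then every SPE $\sigma$ has an entry $h$ with $\langle\sigma\rangle_h\notin F$.*

*Proof.* Suppose that all entries have outcomes in $F$. If Eve enters at the $k$-th turn of the cycle, then Adam moves to $\mathsf{out}$ at that turn. By backward induction, at every earlier turn Eve does not enter and the outcome reaches $\mathsf{out}$. Hence Eve enters at no more than one turn. From a sufficiently late turn, Adam can therefore obtain $(v_Av_E)^\omega$, so this play is the outcome. Eve then gains by entering, a contradiction. ∎

## 3 Undecidability with an Impatient Player

In this section we prove Theorem 2. Two-counter machines are deterministic and start with both counters at zero, and their halting problem is undecidable.

**Proposition 6.** *From a two-counter machine $M$, one can compute a terminal game as in Theorem 2 that has an SPE if and only if $M$ does not halt.*

**Gainy Machines.** A *gainy machine* has four counters and transitions $(p,\delta,Z,p')$, where $p,p'$ are states, $\delta\in\{-1,0,1\}^4$, and $Z\subseteq\{1,\dots,4\}$. The transition allows a step from $(p,c)$ to $(p',c')$, with $c,c'\in\mathbb N^4$, whenever $c'\ge c+\delta$ and $c'_k=0$ for all $k\in Z$. The step is *exact* if $c'=c+\delta$.

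The initial state $p_0$ has exactly two outgoing transitions,
$$\mathsf{load}=(p_0,(0,0,0,1),\varnothing,p_0),\qquad \mathsf{start}=(p_0,0,\{1,2,3\},p_1),$$
and only $\mathsf{load}$ enters $p_0$. The final state $p_f$ has no outgoing transition, and every other state has one with $Z=\varnothing$. An *$n$-run* starts at $(p_0,0)$, begins with $\mathsf{load}^n\,\mathsf{start}$, and ends in $p_f$. The next lemma is proved in Appendix A.

**Lemma 7.** *From $M$ one can compute a gainy machine with the following properties. If $M$ does not halt, there is an exact $n$-run for every $n$. If $M$ halts, then for some $n$ there is no $n$-run.*

**Reduction.** The arena stores the state of the gainy machine and its counters modulo 3. After each transition, Adam can exit towards a terminal $t_k$, and Eve delays the arrival in proportion to counter $k$. In an SPE, Adam must not be able to arrive sooner by exiting one transition later. This prevents the counter from dropping too fast.

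**Arena and Plays.** The terminals are $t_0,\dots,t_5$, $\bot_0,\dots,\bot_5$, $\mathsf{acc}$, and $\mathsf{out}$. A *checkpoint of kind $j$* consists of two consecutive vertices. At the first, Eve may *complain* by moving to $\bot_j$. At the second, Adam either *exits* or *continues*. For $j\in\{0,5\}$, the exit leads directly to $t_j$.

There is a *control vertex* $(p,\rho)$ for each state $p$ and each $\rho\in\{0,1,2\}^4$. It belongs to Adam if $p=p_0$ and to Eve otherwise. All vertices $(p_f,\rho)$ are identified with $\mathsf{acc}$. The entrance gadget leads to a checkpoint of kind 0, which continues to $(p_0,0)$.

Let $(p,\delta,Z,p')$ be a transition and let $\rho'=(\rho+\delta)\bmod 3$. If $\rho'_k=0$ for all $k\in Z$, we add a path from $(p,\rho)$ to $(p',\rho')$. It passes through fresh checkpoints of kinds $1,2,3,4$. It then passes through a checkpoint of kind 5 if the transition is $\mathsf{start}$, and through two vertices with a single successor otherwise. Each such path has 11 edges.

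For $1\le k\le4$, the exit of the checkpoint of kind $k$ is a *delay gadget*. A path of $11\rho'_k+1$ edges leads to a vertex of Eve, which has an edge to $t_k$ and, if $k\notin Z$, lies on a cycle of length 33. Unless she cycles forever, Eve thus chooses a number $c\equiv\rho'_k \pmod 3$, with $c=0$ if $k\in Z$. The play reaches $t_k$ exactly $11c+2$ steps after Adam's vertex.

**Preference Relations.** Eve is patient and Adam is impatient. Their orders on results are generated by the following pairs, where $1\le j\le5$.

- Eve: $o<_E\bot_j$ for all $o\in\{t_1,\dots,t_5,\mathsf{acc},\infty\}\setminus\{t_j\}$, and $\bot_j<_E\bot_0<_E\mathsf{out}$.
- Adam: $t_0<_A\bot_j$, $\;t_5<_A\infty$, and $\bot_0<_A\mathsf{out}<_A\infty$.

**Correctness of the Reduction.**

*Proof of Proposition 6.* Let $\sigma$ be an SPE. We show that there is an $n$-run for every $n$, so that $M$ does not halt.

By Lemma 5, some entry $h$ has an outcome whose result is not $\bot_0$. Eve can complain at once, and she prefers $\bot_0$ to every other result reachable from $h$ except $t_0$. So the result is $t_0$. Consequently, no deviation of Adam from $h$ ends in a complaint.

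Let $g$ be a prefix of such a deviation, ending at Eve's vertex of a checkpoint of kind $j\ge1$. The play $\langle\sigma\rangle_g$ is itself a deviation of Adam from $h$, so it does not end in a complaint. Since Eve does not gain by complaining at $g$, its result is $t_j$. Consecutive checkpoints have different kinds, so this play cannot reach the next checkpoint. Hence it exits at the current one.

Fix $n$. Let $\pi$ be the deviation from $h$ in which Adam always continues and selects $\mathsf{load}^n\,\mathsf{start}$. The outcome at its checkpoint of kind 5 has result $t_5$, so $\mathsf{res}(\pi)\ne\infty$. Thus $\pi$ reaches $\mathsf{acc}$.

Put $c^0=0$. For $m\ge1$, let $c^m_k$ be the number that Eve chooses if Adam exits at the checkpoint of kind $k$ in the $m$-th transition of $\pi$. The arrival time at $t_k$ is then $11(m+c_k^m)$ plus a constant independent of $m$. Adam does not gain by postponing his exit by one transition, so
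$$c_k^{m+1}-c_k^m\ge-1 .$$
This also holds trivially for $m=0$. Let $\delta$ be the update of the $(m+1)$-th transition. The difference above is congruent to $\delta_k\in\{-1,0,1\}$ modulo 3, and is therefore at least $\delta_k$. The delay gadgets enforce the zero tests. We have obtained an $n$-run.

Conversely, suppose that $M$ does not halt, and fix an exact $n$-run for each $n$. Call a history *valid* if the transitions selected so far form a prefix of one of these runs. Define a profile as follows.

- Adam moves from $v_A$ to $v_E$, selects $\mathsf{start}$ at $p_0$, and exits at every checkpoint.
- Eve enters at $v_E$. After a valid history she does not complain, follows the fixed run, and chooses the true counter value in each delay gadget. If she has already exceeded that value, she leaves as soon as possible.
- After an invalid history, Eve complains at checkpoints, leaves delay gadgets as soon as possible, and selects arbitrary transitions.

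No outcome has result $\infty$. Consider a history $h$ that has not reached a terminal.

*Eve has no profitable deviation.* If the result is $t_0$, it is maximal for her. If it is $\mathsf{acc}$, she has no choice left. Otherwise, since Adam always exits, her deviations have results in $\{t_j,\bot_j,\infty\}$. Here $j$ is the kind of the current or next checkpoint, which does not depend on her choices. She prefers none of these results to $t_j$ or to $\bot_j$.

*Adam has no profitable deviation.* If $h$ is invalid, he has a choice only when $h$ ends at his vertex of a checkpoint of some kind $k\in\{1,\dots,4\}$. Continuing then replaces $t_k$ by a complaint or by $\mathsf{acc}$, and he prefers neither. If $h$ is valid, his deviations remain valid and contain no complaint. We distinguish cases by the result of the outcome.

- For $t_0$, he can obtain neither a complaint nor an earlier arrival.
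- For $t_5$, the number $n$ is already fixed, so all his deviations terminate. None reaches $t_5$ earlier.
- For $\mathsf{acc}$, he has no choice left.
- For $t_k$ with $1\le k\le4$, the quantity $m+c_k^m$ is nondecreasing along a run, so a later exit does not arrive earlier. If he can still choose between $\mathsf{load}$ and $\mathsf{start}$ before exiting, the outcome has $k=1$ and counter value $0$, which is already the earliest possible arrival.

Hence the profile is an SPE. ∎

The proof is unchanged if Adam is impatient only at $t_1,\dots,t_4$. We use this variant in Section 6.

## 4 Undecidability with Tail Preferences

A relation $\prec$ on plays is a *tail relation* if the truth of $x\prec y$ depends only on the $=^*$-classes of $x$ and $y$. Such a relation cannot measure arrival times, so a different reduction is needed.

**Proposition 8.** *From a two-counter machine $M$, one can compute a two-player game that has an SPE if and only if $M$ does not halt, and whose preferences are ω-automatic tail relations and strict partial orders.*

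Write the transitions of $M$ as $(p,o_1,o_2,p')$ with $o_k\in\{\mathsf{inc},\mathsf{dec},\mathsf{zero},\mathsf{keep}\}$. We may assume that the computation starts with a transition $\tau_0$ that tests both counters for zero.

**Reduction.** A binary word *codes* $n$ if it has infinitely many maximal blocks of 1s and almost all of them have length $n+1$. Write $\beta\rightsquigarrow\alpha$ if $\beta$ contains the factor $101$ finitely often and $\alpha(t)=\max(\beta(t),\beta(t-1))$ for almost all $t$. In that case $\alpha$ does not code $0$, and $\beta$ codes $n$ if and only if $\alpha$ codes $n+1$. The relation $\rightsquigarrow$ and the property of coding $0$ are ω-automatic and invariant under finite changes.

The characteristic word $\gamma_n$ of $\bigcup_j[j^2,j^2+n]$ codes $n$, and $\gamma_n\rightsquigarrow\gamma_{n+1}$. The players will take turns announcing steps of $M$ with these codes.

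**Arena and Plays.** There are five *stages*, connected as $0\to1\to2\to3\to4\to1$. The entrance gadget leads to stage 0. The *leader* is Adam in even stages and Eve in odd stages. Stage $m$ has three consecutive vertices.

1. At the first, the leader may leave to a terminal $\top_m$.
2. At the second, the other player may leave to a terminal $\bot_m$.
3. At the third, the leader either continues to the next stage or leaves to any vertex of a set $K_m$.

The set $K_0$ is a single terminal. For $m\ge1$, $K_m$ is a complete graph with loops and no exit, owned by the leader. Its vertices are the tuples made of a transition of $M$ and four bits.

An *announcement of stage $m$* is a play that reaches $K_m$. For $m\ge1$ it carries, from some position on, a transition track and four binary tracks $\mathrm{old}_1,\mathrm{old}_2,\mathrm{new}_1,\mathrm{new}_2$, all indexed by positions in the play. It *describes* $\tau=(p,o_1,o_2,p')$ if its transition track is eventually constant with value $\tau$ and, for $k=1,2$:

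- $\mathrm{old}_k\rightsquigarrow\mathrm{new}_k$ if $o_k=\mathsf{inc}$, and $\mathrm{new}_k\rightsquigarrow\mathrm{old}_k$ if $o_k=\mathsf{dec}$;
- $\mathrm{old}_k=^*\mathrm{new}_k$ if $o_k\in\{\mathsf{keep},\mathsf{zero}\}$, and these words code $0$ if $o_k=\mathsf{zero}$.

An announcement $y$ *follows* an announcement $x$ of a stage $m\ge1$ if they describe consecutive transitions and $\mathrm{new}_k(x)=^*\mathrm{old}_k(y)$ for $k=1,2$. It follows an announcement of stage 0 if it describes $\tau_0$.

**Preference Relations.** We let a terminal stand for the plays that reach it. Let $L$ be the set of plays that reach neither a terminal nor a set $K_m$. For each pair of stages $m\to m'$, with respective leaders $i$ and $j$, we put:

- **(R1)** $\bot_m\prec_i\top_m$.
- **(R2)** $x\prec_j\bot_m$ for every play $x$ reaching $\top_{m'}$, $\bot_{m'}$, or $K_{m'}$.
- **(R3)** For every announcement $x$ of stage $m$: $x\prec_i\top_{m'}$, and $x\prec_i y$ for every announcement $y$ of stage $m'$ that does not follow $x$.

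We add $L\prec_E\bot_2$, $\;L\prec_E\top_0\prec_E\mathsf{out}$, and $\top_0\prec_A\mathsf{out}\prec_A L$, and take transitive closures.

Each pair in (R2) and (R3) goes from a stage led by the player concerned to a stage led by the other player. It follows that there are no cycles and that chains have bounded length. Both relations are therefore ω-automatic strict partial orders, and they are tail relations.

An announcement $x$ of stage $m$ is maximal for the player who does not lead $m$. The leader prefers to $x$ only the plays listed in (R3) and the plays $\bot_{m''}$ with $m''\to m$.

**Correctness of the Reduction.**

*Proof of Proposition 8.* Let $\sigma$ be an SPE. We claim that from the first vertex of a stage $m$, after any history, the outcome leaves during this very visit, through $\top_m$ or $K_m$. If it never left, Eve would gain by moving to $\bot_2$. If it left during a later visit, the leader of that visit would gain by leaving during the preceding one, by (R2). If it left through $\bot_m$, the leader of $m$ would gain by (R1).

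By Lemma 5 with $F=\top_0$, the outcome $x_0$ of some entry is an announcement. Extend this entry by passing through $r$ stages, and let $x_r$ be the outcome from the resulting history. If $x_r$ is an announcement, its leader can obtain $x_{r+1}$ by continuing instead. By the claim and (R3), $x_{r+1}$ is then an announcement that follows $x_r$.

Thus $x_1,x_2,\dots$ describe consecutive transitions starting with $\tau_0$. By induction, each transition is enabled and the tracks $\mathrm{new}_k(x_r)$ code the true counter values. So $M$ does not halt.

Conversely, suppose that $M$ does not halt. Adam moves to $v_E$ and Eve enters. Nobody moves to any $\top_m$ or $\bot_m$, and the leader always announces. In the $r$-th stage visited after stage 0, the leader describes the $r$-th step of $M$ using the words $\gamma_n$.

Inside $K_m$, all continuations are announcements of the same stage and are incomparable. After any other history that has not reached a terminal, the outcome is an announcement $x$ of some stage $m$, so only its leader could gain. Let $m\to m'$. The leader can obtain $\top_m$, an announcement of stage $m$, $\bot_{m'}$, the prescribed announcement of stage $m'$, and possibly $\mathsf{out}$. The prescribed announcement follows $x$, and $m'$ is not a predecessor of $m$. Hence none of these plays is preferred to $x$. ∎

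## 5 Undecidability with Infinitely Many Payoffs

We now show that one of the two reductions applies to every ω-automatic payoff function with infinitely many values. Given words $a_0,a_1$ and a finite or infinite binary word $\alpha$, write $a_\alpha=a_{\alpha(0)}a_{\alpha(1)}\cdots$.

**Lemma 9.** *Let $\equiv$ be an ω-automatic equivalence on $\Sigma^\omega$ with infinitely many classes. Then one of the following holds.*

1. *There are $u\in\Sigma^*$, $a\in\Sigma^+$, and a lasso $z$ such that the words $ua^nz$ for $n\in\mathbb N$, together with $ua^\omega$, are pairwise inequivalent.*
2. *There are $u\in\Sigma^*$ and $a_0,a_1\in\Sigma^+$ with $|a_0|=|a_1|$ such that $ua_\alpha\equiv ua_\beta\iff\alpha=^*\beta$ for all $\alpha,\beta\in\{0,1\}^\omega$.*

*Proof.* Let $\mathcal A$ be a complete DPW for $\equiv$ with $N$ states. We assume that (1) fails and prove (2).

*Step 1: pumping preserves the class.* Suppose that $(a,a)$, with $a$ nonempty, labels a loop of $\mathcal A$ at the state reached on $(u,u)$. Let $z$ be a lasso. Then $ua^nz\equiv ua^{n+k}z$ if and only if $uz\equiv ua^kz$.

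On the latter pair, consider the state of $\mathcal A$ and the unread suffix of $z$ after $|ua^k|$ letters. These data determine acceptance, range over a finite set, and evolve deterministically with $k$. So there is $K\ge1$ such that the answer is the same for all positive multiples $k$ of $K$.

If the answer is negative, the words $ua^{Kj}z$ are pairwise inequivalent. At most one is equivalent to $ua^\omega$, so lengthening $u$ by a power of $a^K$ gives (1). Hence
$$uz\equiv ua^{Kj}z\quad\text{for all } j. \tag{$*$}$$

*Step 2: a prefix matters only through its length and finite information.* Let $|w|\ge N$. From the first $N$ letters of $w$, choose a prefix $ua$ as in Step 1. Let $\theta(w)$ consist of these $N$ letters and the state reached by $\mathcal A$ on reading $w$ against the prefix of $ua^\omega$ of length $|w|$. A finite automaton computes $\theta$. We claim that
$$|w|=|w'|\ge N\ \text{ and }\ \theta(w)=\theta(w')\quad\Longrightarrow\quad wx\equiv w'x\ \text{ for all }x. \tag{$**$}$$

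The counterexamples $x$ form an ω-regular set, so we may assume that $x$ is a lasso. Write $wx=uz$. By $(*)$, $wx$ is equivalent to a word $y$ that agrees with $ua^\omega$ on its first $|w|$ letters. The runs on $(wx,y)$ and $(w'x,y)$ coincide after $|w|$ letters. So $w'x\equiv y\equiv wx$.

*Step 3: two similar periods.* The *profile* $\varphi(b,c)$ of two nonempty words of equal length records, for each state of $\mathcal A$, the state reached on $(b,c)$ and the largest priority seen. Profiles form a finite semigroup. Acceptance of an infinite concatenation of such pairs, from a given state, depends only on the sequence of their profiles. Put $T(b)=\{\varphi(b,c):|c|=|b|\}$, so that $T(bb')=T(b)T(b')$.

Let $\mathcal D$ be a deterministic finite automaton whose state after $w$ determines both $\theta(w)$ and the state of $\mathcal A$ after $(w,w)$.

The union of finitely many classes of lassos is ω-regular and has a nonempty complement. So there are arbitrarily many pairwise inequivalent lassos. Any finite family of them can be written as $u_jb_j^\omega$, where all $u_j$ and $b_j$ have one common length, at least $N$, and $b_j$ loops at the state of $\mathcal D$ reached on $u_j$.

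In a large enough family, two members have the same such state and the same set $T(b_j)$. By $(**)$ we may give them the same prefix. We obtain words $u,b_0,b_1$ such that:

- $ub_0^\omega\not\equiv ub_1^\omega$, $\;|b_0|=|b_1|$, and $T(b_0)=T(b_1)$;
- both $b_0$ and $b_1$ loop at the state of $\mathcal D$ reached on $u$.

Replacing $b_0,b_1$ by a common power of each, we may also assume that $e=\varphi(b_0,b_0)$ and $f=\varphi(b_1,b_0)$ are idempotent.

Define $\alpha\sim\beta$ by $ub_\alpha\equiv ub_\beta$. By $(**)$, $\sim$ contains $=^*$. Since $(b_0,b_0)$ and $(b_1,b_1)$ loop in $\mathcal A$ after $(u,u)$, we have $i\alpha\sim j\beta\iff j\alpha\sim j\beta\iff\alpha\sim\beta$ for all bits $i,j$. Thus $\sim$ is a prefix-independent ω-regular language over $\{0,1\}^2$.

*Step 4: $(0g)^\omega\not\sim(1g)^\omega$ for every $g\in\{0,1\}^+$.* Both $e$ and $f$ belong to $T(b_0)=T(b_1)$. So there are words $y_e,y_f$ with $\varphi(b_g,y_e)=e$ and $\varphi(b_g,y_f)=f$. Reading each row below against each column gives, after $(u,u)$, these sequences of profiles.

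| | $u(b_0y_e)^\omega$ | $u(b_0y_f)^\omega$ |
|---|---|---|
| $u(b_0b_g)^\omega$ | $e^\omega$ | $(ef)^\omega$ |
| $u(b_1b_g)^\omega$ | $(fe)^\omega$ | $f^\omega$ |

The sequence $e^\omega$ is accepting and $f^\omega$ is not. If the two rows were equivalent, $(fe)^\omega$ would be accepting and $(ef)^\omega$ would not. This means $(10)^\omega\sim0^\omega$ and $(01)^\omega\not\sim0^\omega$, which contradicts prefix independence.

*Step 5: amplifying differences.* Take a complete DPW for $\sim$ with all states reachable. By prefix independence, every state accepts the same language. Let $C$ be a bottom strongly connected component. Choose a nonempty word $(g,g')$ over $\{0,1\}^2$ whose run from each state of $C$ visits all of $C$. Such a word is built by treating the starting states one after another.

On every pair that contains $(g,g')$ infinitely often, a run starting in $C$ visits exactly $C$ infinitely often. So these pairs are all accepted or all rejected. In the first case $(0g)^\omega\sim(0g')^\omega\sim(1g)^\omega$, contrary to Step 4. Hence they are all rejected.

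Put $a_0=b_{gg'}$ and $a_1=b_{g'g}$. Both $(gg',g'g)$ and $(g'g,gg')$ contain $(g,g')$. So $ua_\alpha\not\equiv ua_\beta$ whenever $\alpha$ and $\beta$ differ infinitely often. If $\alpha=^*\beta$, the two words are equivalent by Step 3. This is (2). ∎

*Proof of Theorem 1.* Let $\equiv$ be equality of payoffs. If it has finitely many classes, then removing classes of lassos one at a time shows that every class contains a lasso and is ω-regular. We compute $\ltimes_i$ by running its DPW on pairs of representatives. It is proved in [11] that SPE existence is in EXPTIME when each player has finitely many payoffs, each given by a DPW, and an arbitrary relation on them.

Suppose now that there are infinitely many classes, and apply Lemma 9. We relabel a game by replacing each vertex with a path whose last vertex keeps the owner and the outgoing edges. We also add an initial path labeled $u$.

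- In case (1), take the game of Proposition 6 and number its terminals $1,\dots,14$. Replace each nonterminal vertex by a path labeled $a^{14}$, and the $j$-th terminal by a lasso labeled $a^jz$. A play reaching that terminal after $n$ nonterminal vertices gets the label $ua^{14n+j}z$. The other plays get $ua^\omega$. So the payoff determines the result and the arrival time.
- In case (2), take the game of Proposition 8 and an injection $\kappa:V\to\{0,1\}^k$. Replace each vertex $v$ by a path labeled $a_{\kappa(v)}$. Two plays get the same payoff exactly when the original plays are eventually equal.

In both cases, the preferences do not distinguish plays with the same payoff. They therefore induce strict partial orders on the payoffs that occur, and we leave all other payoffs incomparable.

Time is slowed down by a constant factor, so the preferences on the new plays are ω-automatic. The preimages of the induced orders are first-order definable from these preferences, the labeling, and $\equiv$, so DPWs for them can be computed. No choice has been added or removed. The resulting $\mathsf{pay}$-game thus has an SPE if and only if $M$ does not halt. ∎

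In both reductions, if an SPE exists, then there is one whose outcome is a lasso known in advance. Taking the payoffs of this lasso as thresholds shows that Theorems 1 and 2 also hold for the threshold version of the problem studied in [11].

## 6 Pareto Games

In this section we prove Theorem 3. For decidability, we keep the deviation history of [11] as a set of forbidden costs, and show that these sets are well-quasi-ordered.

**Positions.** Consider a Pareto game without safety objectives. By repeating criteria, we may assume that every player has $k$ of them. By recording visited targets in the vertices, we may assume that no play leaves a target set.

Then $c_i(hy)=m_i(h)+c_i(y)$ for every infinite path $hy$, where $m_i(h)\in\mathbb N^k$. For an arrival time, $m_i(h)$ counts the vertices of $h$ outside the target. For a reachability objective it is $0$. In particular, a common prefix does not affect preferences.

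A *position* is a triple $(v,i,U)$, where $U\subseteq\overline{\mathbb N}^k$ is a downward closed set of costs forbidden to player $i$. Let $W$ be a set of positions. A play $x$ from $v$ *supports $(v,i,U)$ in $W$* if $c_i(x)\notin U$ and the following holds. Whenever a prefix $h$ of $x$ ends in a vertex of a player $j$, and $hw$ is a path that leaves $x$, we have $(w,j,U')\in W$ for
$$U'=\{c:\ m_j(h)+c<c_j(x),\ \text{ or }\ j=i\text{ and }m_j(h)+c\in U\}.$$
Let $\Phi(W)$ be the set of positions supported in $W$ by some play. The operator $\Phi$ is monotone. Let $W^*$ be its greatest fixed point, and put $s_0=(v_0,i,\varnothing)$ for an arbitrary player $i$.

**Lemma 10.** *A play is the outcome of an SPE if and only if it supports $s_0$ in $W^*$.*

*Proof.* Let $W$ be the set of positions $(v,i,U)$ for which some SPE from $v$ leaves player $i$ no deviation from $v$ with cost in $U$. The outcome of such an SPE supports the position in $W$, because the restriction of the SPE after $h$ witnesses $(w,j,U')\in W$. Hence $W\subseteq\Phi(W)$, so $W\subseteq W^*$. This proves one direction.

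Conversely, define $\sigma$ by following the given play and, whenever a player leaves the current play, switching to a play that supports the new position in $W^*$. Suppose that player $j$ has a profitable deviation $y$ from a history $g$.

As in [7], finitely many switches suffice. Take a prefix $g'$ of $y$ that extends $g$ and visits all the targets visited by $y$. Then $y'=\langle\sigma\rangle_{g'}$ costs at most as much as $y$, so it is also profitable.

Let $g_1,\dots,g_r$, with $r\ge1$, be the prefixes at which $y'$ switches from $g$ onwards. Let $U_1,\dots,U_r$ be the new forbidden sets. All these switches are made by player $j$. By induction on $\ell$, the set $U_\ell$ therefore contains every $c$ with $m_j(g_\ell)+c<c_j(\langle\sigma\rangle_g)$. The part of $y'$ after $g_r$ has a cost outside $U_r$, so $y'$ is not profitable, a contradiction. ∎

**Finite Representations.** We use standard facts about well-quasi-orders. Decreasing sequences of downward closed sets stabilize. Every downward closed set is a finite union of *ideals*, that is, nonempty directed downward closed sets (see [3]). The ideals of a finite product are the products of ideals.

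Let $B=\overline{\mathbb N}\cup\{\top\}$ with $\top>\infty$. The *box* of $b\in B^k$ is $\{c: c_\ell<b_\ell\text{ for all }\ell\}$. Every forbidden set is a finite union of boxes. Order the positions with the same $v$ and $i$ by inclusion of their forbidden sets. By the lemmas of Dickson and Higman, this is a well-quasi-order.

The operator $\Phi$ preserves downward closure. So the sequence that starts with the set $W_0$ of all positions and continues with $W_{n+1}=\Phi(W_n)$ reaches $W^*$ after finitely many steps.

A *pattern* $\Pi$ is a finite subset of $(B\cup\{*\})^k$. For $N\in\mathbb N$, let $\Pi[N]$ be the union of its boxes after replacing $*$ by $N$. A triple $(v,i,\Pi)$ *represents* all positions $(v,i,U)$ with $U\subseteq\Pi[N]$ for some $N$.

Every ideal $I$ of positions is represented by a triple. Indeed, let $Y\subseteq B^k$ consist of the vectors whose box is contained in a forbidden set of $I$. By directedness, the forbidden sets of $I$ are exactly the finite unions of boxes from $Y$. The downward closed set $Y$ is a finite union of products of ideals of $B$. Each ideal of $B$ either has a maximum, which we write in the pattern, or equals $\mathbb N$, for which we write $*$. Hence $W^*$ is represented by finitely many triples.

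*Proof of Theorem 3.* Following the method of [3], we run two semi-algorithms in parallel.

The first searches for an $n$ such that no play satisfying the constraint supports $s_0$ in $W_n$. For fixed $n$ this is a first-order sentence. To see this, unfold the definition using whole plays from $v_0$. It asks for a play $x_0$, then for each way of leaving $x_0$ a play $x_1$, then for each later way of leaving $x_1$ a play $x_2$, and so on up to $x_n$. The requirement is that $x_a\not\prec_j x_b$ whenever $a<b$ and the switches $a+1,\dots,b$ are all made by player $j$. Since $W^*\subseteq W_n$, with equality for large $n$, the search succeeds exactly on negative instances.

The second enumerates the finitely represented sets $W$. It checks that $W\subseteq\Phi(W)$ and that some play satisfying the constraint supports $s_0$ in $W$. As $W^*$ is enumerated, it succeeds exactly on positive instances.

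These checks are first-order too, with numbers written in unary. The inclusion says that $(v,i,\Pi[N])\in\Phi(W)$ for every triple $(v,i,\Pi)$ of $W$ and every $N$. The vectors $c_j(x)$ and $m_j(h)$ are ω-automatic functions of $x$ and $|h|$. It remains to express that $U'\subseteq\Pi'[N']$ for some $N'$, where $\Pi'$ is a given pattern. This holds if and only if there is $H\in\mathbb N$ with the following property. For every $d\ge m_j(h)$ such that $d<c_j(x)$, or such that $j=i$ and $d\in U$, some $b\in\Pi'$ satisfies, for all $\ell$,
$$d_\ell<H\ \text{ if }b_\ell=*,\qquad d_\ell<m_j(h)_\ell+b_\ell\ \text{ otherwise}.$$
Here $\infty$ and $\top$ absorb finite summands. The condition uses only comparisons and additions of constants. This proves decidability.

For undecidability, take the game of Section 3 with Adam impatient only at $t_1,\dots,t_4$. Give player $i$ the objective "$\mathsf{res}(x)\ge_i o$" for every result $o$. It is a safety objective if $\infty\ge_i o$, and a reachability objective otherwise. The Pareto order of these objectives is $<_i$. Give Adam in addition the arrival times at $t_1,\dots,t_4$. Each of these terminals is $<_A$-incomparable with every other result, so his Pareto order is exactly $\prec_A$. ∎

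## 7 $\Sigma^1_2$-Completeness

We finally prove Theorem 4. Acceptance by a DPW is arithmetical, so being an SPE is a $\Pi^1_1$ property of a profile. Both problems are therefore in $\Sigma^1_2$. It remains to prove hardness.

**Proposition 11.** *Every $\Sigma^1_2$ set $S\subseteq\mathbb N$ many-one reduces to SPE existence for two-player games with ω-automatic strict partial orders.*

**Reduction.** By the normal form theorem [17], there is a computable predicate $R$ such that $n\in S$ if and only if $\exists f\,\forall g\,\exists m\ R(n,f|m,g|m)$, where $f,g\in\mathbb N^{\mathbb N}$. Encode $f$ as $0^{f(0)}10^{f(1)}1\cdots$, and likewise $g$. Let $M$ be a Turing machine that, given $n$ and binary words $\alpha,\beta$, decodes longer and longer prefixes and halts when $R$ holds. Then
$$n\in S\iff\exists\alpha\ \ \forall\beta\text{ with infinitely many 1s},\ \ M\text{ halts on }(n,\alpha,\beta).$$
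A witness $\alpha$ with finitely many 1s causes no difficulty, since any $f$ extending the decoded values is then a witness.

The machine has one head on a right-infinite tape, with tracks for $\alpha$, for $\beta$, and for its work. Its configurations are words over a finite alphabet $\Delta$. An *initial* configuration holds the input $n$, an arbitrary $\alpha$, and a blank track for $\beta$, with the head on the first cell.

For a bit $b$, the partial function $\mathsf{next}_b$ writes $b$ in the first blank cell of the track for $\beta$, and then performs one step unless the machine has halted. Its graph is ω-automatic. The head never reads a bit that has not been written, so supplying the bits of $\beta$ in this way simulates $M$ on $(n,\alpha,\beta)$.

**Arena and Plays.** The entrance gadget leads to a vertex $s$ of Eve, and each visit to $s$ starts a *round*. Eve either *stops* in a terminal or moves to a vertex of Adam. Adam then has three options.

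- He *announces*: the play passes through one vertex of Adam into a complete graph with loops on $\Delta$, owned by Adam, where he writes a word of $\Delta^\omega$.
- He *queries*: the play enters a copy of this gadget owned by Eve, where she writes an *answer*.
- He moves to one of two vertices $0,1$, both of which lead back to $s$.

A full round takes three steps. The *date* of a stop, announcement, or query is the position of its last visit to $s$. Let $F$ be the set of plays that stop in their first round.

**Preference Relations.** Eve prefers plays of smaller *rank*. Plays reaching $\mathsf{out}$ have rank $-1$. Stops and announcements of date $t$ have rank $t$, and queries of date $t$ have rank $t+1$. All other plays have rank $\infty$.

If $x$ announces $c$ at date $t$, then $x\prec_A y$ in the following cases.

- **(a)** $y$ is a query of date $t$, and either its answer is not $c$, or $x$ has only one round and $c$ is not initial.
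- **(b)** $y$ is a query of date $t+3$ whose last chosen bit is $b$, and its answer is not $\mathsf{next}_b(c)$.
- **(c)** $y\notin F$ is a stop of date $t+3$, and $c$ is not a halting configuration.
- **(d)** $y$ visits the vertex $1$ infinitely often.

We add the transitive closure of $F\prec_A\mathsf{out}\prec_A(v_Av_E)^\omega$, whose plays do not occur in (a)–(d). No announcement occurs on the right of $\prec_A$. Both relations are thus ω-automatic strict partial orders.

**Correctness of the Reduction.**

*Proof of Proposition 11.* Let $\sigma$ be an SPE. At $s$, Eve can stop, so the outcome is a stop or an announcement in the current round. By Lemma 5, the outcome of some entry $h$ announces a word $c_\varepsilon$. By (a), this is an initial configuration, with some first track $\alpha$.

For a binary word $w$, let $h_w$ extend $h$ by the rounds with bits $w$, ending in $s$. Put $c_{wb}=\mathsf{next}_b(c_w)$. Suppose that $M$ does not halt on $(n,\alpha,\beta)$. We show by induction that, for every prefix $w$ of $\beta$, the outcome from $h_w$ announces $c_w$.

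Assume this for $w$, and let $b$ be the next bit. Adam can reach $h_{wb}$ from $h_w$. By (c), the outcome from $h_{wb}$ is not a stop, so it announces some $c'$. Querying in that round is a deviation from both $h_w$ and $h_{wb}$. Eve's answer equals $c_{wb}$ by (b) and equals $c'$ by (a). This completes the induction.

So Eve never stops along $\beta$, and the play with bits $\beta$ is a deviation of Adam from $h$. By (d), $\beta$ has finitely many 1s. Hence $n\in S$.

Conversely, let $\alpha$ witness $n\in S$, and define the configurations $c_w$ from it. Adam moves to $v_E$ and Eve enters. After the bits $w$, Eve stops if and only if $c_{w'}$ is halting for some proper prefix $w'$ of $w$. Adam announces $c_w$, and Eve answers a query with $c_w$.

After every history, Eve obtains the least rank available to her. Adam could gain only when the outcome is an announcement. Once he has started announcing, all his deviations are announcements and are not preferred. Before that, the outcome announces some $c_w$. Cases (a) and (b) are excluded by Eve's answers. Case (c) is excluded because halting configurations remain halting. Case (d) is excluded because Eve eventually stops along every $\beta$ with infinitely many 1s. The profile is therefore an SPE. ∎

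**Corollary 12.** *Some two-player game with ω-automatic strict partial orders has an SPE but no hyperarithmetical SPE, and in particular no computable one.*

*Proof.* By Kleene's theorem, $\Pi^1_1$ is closed under existential quantification over hyperarithmetical objects [17]. If the corollary failed, a $\Sigma^1_2$-complete problem would be in $\Pi^1_1$. ∎

This contrasts with NEs, for which finite memory always suffices [12].

Two players are necessary in all our hardness results. A one-player game has an SPE exactly when every history $h$ extends to a play to which no extension of $h$ is preferred. Indeed, the player can follow such a play and choose a new one after leaving it. This condition is first-order, hence decidable.

## 8 Conclusion

When preferences over payoffs are given in the input, an ω-automatic payoff function has a decidable SPE existence problem exactly when it takes finitely many values. In this sense the finiteness assumption of [11] cannot be relaxed. For all ω-automatic relations the problem is $\Sigma^1_2$-complete, whereas it is PSPACE-complete for NEs.

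With infinitely many payoffs, decidability on arbitrary arenas must therefore come from restrictions on the preferences, as it does for Pareto games without safety objectives. Our lower bounds use incomparable payoffs and make no claim about total preorders. The exact complexity of the decidable Pareto case, and the exact degree of the problem for tail relations, are left for future work.

## A Proof of Lemma 7

We use the budget technique for faulty machines [13, 16, 18]. Counters 1 and 2 are those of $M$, counter 3 holds spent units, and counter 4 is the budget. To *move* a unit from $k$ to $k'$ is to decrement $k$ and increment $k'$ in one transition. Besides $\mathsf{load}$ and $\mathsf{start}$, the transitions are as follows.

- From $p_1$, go to the initial state of $M$, or test all counters for zero and go to $p_f$. Neither transition updates the counters.
- An increment of counter $k$ in $M$ moves a unit from 4 to $k$. A decrement moves a unit from $k$ to 3. A successful zero test of $k$ has $Z=\{k\}$ and moves a unit from 4 to 3.
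- Every state of $M$ has a loop with no update and no test. From every nonhalting state of $M$, the machine may test counter 4 for zero and go to a state $p_c$, with no update.
- At $p_c$, loops move a unit from 1, 2, or 3 to 4. The transition $(p_c,(0,0,0,-1),\{1,2,3\},p_1)$ returns to $p_1$.

Suppose that $M$ does not halt. From $(p_1,(0,0,0,n))$ with $n\ge1$, simulate $M$ exactly while the budget is positive. Each simulated step decreases $2c_4+c_1+c_2$, so the budget runs out. Passing through $p_c$, we reach $(p_1,(0,0,0,n-1))$ by exact steps. Repeating this and then moving to $p_f$ gives an exact $n$-run for every $n$.

Suppose that $M$ halts after $K$ steps, and consider an $n$-run with $n=K+1$. The sum of the counters is at least $n$ at the first visit to $p_1$, and is $0$ at the last. It can decrease only on a return to $p_1$, and then by at most one.

Take the last visit to $p_1$ at which the sum is at least $n$. The sum there is exactly $n$, and every step until the next visit is exact. Both transitions entering $p_1$ test counters 1, 2, and 3, so this visit has counters $(0,0,0,n)$. The run therefore follows the true computation of $M$, apart from idle loops. Its budget stays at least $n-K>0$, so it never reaches $p_c$ and never returns to $p_1$. This is a contradiction. ∎
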